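# The Exact Worst-Case Price of Symmetric CCA Weighting for Cosine Retrieval of Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mroueh, Marcheret and Goel found experimentally that retrieval with canonical correlation analysis (CCA) improves when the canonical coordinates are weighted asymmetrically, with a different weighting for each direction of search. We determine how much such a choice can gain. We consider cosine retrieval of Gaussian pairs with known canonical correlations, each repeated $n\to\infty$ times. A method is measured by the exponential growth rate of the largest database it searches reliably.

The best symmetric weighting falls short of the optimal exponent by a worst-case factor of exactly
$$3-\frac{1}{4\ln(4/3)}=2.1309\ldots$$
Three explicit weightings suffice for the upper bound. The lower bound holds even if the two modalities are weighted by different functions of the correlations, provided that the same pair serves both directions. When all correlations are at most $\rho\le 1/2$, the exact factor is $2+\rho^2/\ln(1-\rho^2)$. A direction-dependent weighting attains the optimal exponent. The particular one proposed by Mroueh et al. loses a factor $1+O(\rho^4)$ for small $\rho$, but its worst-case loss is $\Theta(\ln\frac1{1-\rho})$ as $\rho\to1$.

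## 1. Introduction: Weighting Canonical Coordinates

CCA [1] maps images and captions to coordinates in which their cross-covariance is a diagonal matrix $\Sigma$. Retrieval systems rank candidates by the cosine between these coordinates, either unweighted [2] or with both modalities multiplied by one power of $\Sigma$ [3]. The asymmetrically weighted CCA (AW-CCA) of Mroueh, Marcheret and Goel [4] multiplies only the modality being searched by $\Sigma$. In their experiments it beat all seven symmetric powers that they tried.

This raises two questions. Could a better symmetric weighting close the gap? And how far can the asymmetric weighting itself be improved? We answer both in the asymptotic Gaussian model of Section 2. Our contributions are as follows.

1) *A lower bound for task-independent weightings.* We construct correlations and database sizes $N$ for which every fixed pair of weighting functions fails on image search or on image annotation. On the same data, a task-dependent weighting succeeds on both tasks with $N^{2.13}$ items.

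2) *A matching upper bound.* For every set of correlations, one of three explicit symmetric weightings is within the factor $2.1309\ldots$ of the best exponent of any retrieval rule. This is the constant that our examples approach. We also find the exact factor when the correlations are bounded by any $\rho\le1/2$.

3) *The room for improvement in AW-CCA.* For each $\rho\le1/2$, AW-CCA has a strictly better worst case than the best symmetric weighting. For $\rho\to1$ we find the order of its worst-case loss, which is unbounded. One more diagonal factor removes this loss.

**Notation.** A *spectrum* is a vector $\sigma\in(0,1)^k$, for any $k\ge1$, and $\Sigma=\operatorname{diag}(\sigma)$. Norms and inner products of matrices are Frobenius, and $\mathrm{Id}$ is the identity. We put
$$I(s)=-\tfrac12\ln(1-s^2),\qquad I'(s)=\frac{s}{1-s^2},\qquad C(\sigma)=\sum_iI(\sigma_i),\qquad \phi(\rho)=\frac{\rho^2}{2I(\rho)}.$$
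The function $\phi$ is decreasing on $(0,1)$, and $\phi(\frac12)=1/(4\ln\frac43)=0.8690\ldots$

For $\alpha\in\mathbb R$ and $\beta>0$ we write $r=\sqrt{\alpha^2+\beta^2}$ and
$$D(\alpha,\beta)=\tfrac12(r^2-1)-\ln\beta=J(r)+I(\alpha/r),\qquad J(r)=\tfrac12(r^2-1)-\ln r\ge0. \tag{1}$$

## 2. CCA and Bidirectional Retrieval Exponents

**The Model.** We work in exact canonical coordinates. An image and its caption are matrices $X,Y\in\mathbb R^{k\times n}$. The pairs $(X_{ij},Y_{ij})$ are independent and standard bivariate normal, with correlation $\sigma_i$. Each canonical correlation thus has multiplicity $n$. We fix $\sigma$ and let $n\to\infty$.

An *embedding* is a pair of matrices $A,B\in\mathbb R^{d\times k}$, not depending on $n$, with $A^\top B\ne0$. It assigns the score
$$\frac{\langle AX,BY\rangle}{\|AX\|\,\|BY\|}.$$

**Retrieval Exponents.** The database consists of $N=\lceil e^{nR}\rceil$ independent pairs, and $R$ is its *rate*. In image search the query is the first caption. The search succeeds if the first image has strictly the highest score.

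Let $R(A,B)$ be the supremum of the rates $R\geq0$ at which the success probability tends to one. Since $X$ and $Y$ are exchangeable, the exponent for image annotation is $R(B,A)$. We say that a task *fails* at a given rate if, with probability tending to one, exponentially many wrong items outrank the correct one. Recall at every fixed depth then tends to zero.

The mutual information between $X$ and $Y$ is $nC(\sigma)$. By Fano's inequality, no retrieval rule of any kind has exponent above $C(\sigma)$ (see [5, 6]).

**A Variational Formula.** Rescale so that $\|A\|=\|B\|=1$, and let
$$q_i=(A^\top A)_{ii},\qquad t_i=(A^\top B)_{ii},\qquad \theta=\sum_it_i\sigma_i.$$
The score of a matching pair converges in probability to $\theta$. Call a point $(\alpha_i,\beta_i)_{i\le k}$, with all $\beta_i>0$, *feasible* if
$$\sum_it_i\alpha_i\ \ge\ \theta\Big(\sum_iq_ir_i^2\Big)^{1/2}. \tag{2}$$
Its *cost* is $\sum_iD(\alpha_i,\beta_i)$. The point describes a wrong item whose $i$th row is $\alpha_i$ times that of the query, plus noise of size $\beta_i$. Let $E(A,B)$ be the infimum of the cost over feasible points.

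**Lemma 1.** *If $\theta\le0$, search fails at every positive rate. If $\theta>0$, it fails at every rate above $E(A,B)$. If $\theta>0$ and both $A^\top A$ and $A^\top B$ are diagonal, then $R(A,B)=E(A,B)$.* (Proof in Appendix A.)

We bound the exponent from below by convexity.

**Lemma 2.** *Let $A^\top B$ and $A^\top A$ be positive multiples of $\operatorname{diag}(w_i)$ and $\operatorname{diag}(w_ic_i)$, respectively, where $w_i,c_i\ge0$ and $\sum w_ic_i=\sum w_i\sigma_i$. Then every feasible point satisfies*
$$\sum_iw_i\alpha_i\ \ge\ \Big(\sum_iw_ic_i\Big)^{1/2}\Big(\sum_iw_ic_ir_i^2\Big)^{1/2}\ \ge\ \sum_iw_ic_ir_i. \tag{3}$$
*Moreover, for all $u_1,\dots,u_k\in[0,1)$,*
$$R(A,B)\ge\sum_i\Big[I(u_i)+w_i(\sigma_i-u_i)-\tfrac12w_i^2(u_i-c_i)^2-\tfrac12(1-u_i^2)\big(w_i-I'(u_i)\big)^2\Big]. \tag{4}$$
(Proof in Appendix A.)

The right side of (4) equals $C(\sigma)$ when $w_i=I'(\sigma_i)$ and $c_i=u_i=\sigma_i$. A symmetric weighting forces $c_i=\theta$ on every coordinate that it uses, and this is the source of its loss. The following embeddings avoid that constraint.

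**Proposition 1 (Optimal embeddings).** *Let $\sigma$ be any spectrum.*

1. *For $B=(\mathrm{Id}-\Sigma^2)^{-1/2}$ and $A=\Sigma B$, we have $R(A,B)=C(\sigma)$.*
2. *There is an embedding with $d=2k$ and $R(A,B)=R(B,A)=C(\sigma)$.*

(Proof in Appendix A.)

The first embedding is AW-CCA followed by whitening of the regression residual. For annotation one exchanges $A$ and $B$. The second is not a weighting of the canonical coordinates, since it places the two modalities in different subspaces.

## 3. The Price of a Task-Independent Weighting

**Three Families.** We consider three nested families of embeddings.

- *Symmetric:* $A=B=f(\Sigma)$, for any real function $f$.
- *Spectral:* $A=Wf(\Sigma)$ and $B=Wg(\Sigma)$, for any real functions $f,g$ and any matrix $W\in\mathbb R^{d\times k}$.
- *Diagonal:* $A=W\Delta_1$ and $B=W\Delta_2$, for any diagonal matrices $\Delta_1,\Delta_2$ and any $W$.

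All the weightings considered in [2, 3, 4] are spectral. For a family $\mathcal F$, define
$$R_{\mathcal F}(\sigma)=\sup_{(A,B)\in\mathcal F}\min\{R(A,B),R(B,A)\},$$
$$\kappa_{\mathcal F}(\rho)=\sup_{k\ge1}\ \sup_{\sigma\in(0,\rho]^k}\frac{C(\sigma)}{R_{\mathcal F}(\sigma)},\qquad \kappa_{\mathcal F}=\sup_{\rho<1}\kappa_{\mathcal F}(\rho).$$
The embedding may be tuned to the spectrum, but it must serve both tasks. By Proposition 1, $\kappa_{\mathcal F}$ is also the supremum of the gain of task-dependent weighting over $\mathcal F$.

**Theorem 1 (The price of symmetry).** *In the model of Section 2:*

1. *Over all spectra,*
$$\kappa_{\rm sym}=\kappa_{\rm spec}=3-\phi(\tfrac12)=2.1309\ldots$$
2. *For $0<\rho<1$ we have $\kappa_{\rm sym}(\rho)\ge\kappa_{\rm spec}(\rho)\ge2-\phi(\rho)$. Both inequalities are equalities when $\rho\le\frac12$.*
3. *For the diagonal family,*
$$2.0654\ldots=\tfrac12\big(5-\phi(\tfrac12)\big)\le\kappa_{\rm diag}\le3-\phi(\tfrac12).$$

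The theorem follows from the next two propositions (Appendix D).

**The Hard Spectra.** Fix $\rho,c\in(0,1)$, a small $h>0$ and a large $L$. The *two-level spectrum* consists of
$$k_1=\lfloor L/I(\rho)\rfloor\ \text{ copies of }\rho,\qquad k_2=\lfloor cL/I(\tau)\rfloor\ \text{ copies of }\tau=h^{14}.$$
We call these the medium and weak coordinates. The *three-level spectrum* takes $\rho=\frac12$ and adds one strong coordinate, whose correlation $s$ satisfies $I(s)=L$. The two spectra have $C(\sigma)=(1+c)L+O(1)$ and $C(\sigma)=(2+c)L+O(1)$, respectively.

**Proposition 2.** *Let $\varepsilon>0$ and $c=1-\phi(\rho)$. Take $h$ small enough, and then $L$ large enough. On either spectrum, every spectral embedding has a task that fails at all rates above $(1+\varepsilon)L$. With $c=\frac12(1-\phi(\rho))$, the same holds for every diagonal embedding.* (Proof in Appendix B.)

**Remark 1.** The correlation $\frac12$ has a simple interpretation. A wrong item can have an unusually large strong coordinate at negligible cost. Cosine normalization then shrinks its other coordinates almost to zero. On a coordinate of correlation $\rho$, zero has mean squared distance $1$ from the query, whereas the correct item has distance $2(1-\rho)$. So when the strong coordinate dominates the norm, coordinates with $\rho\le\frac12$ no longer help.

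**Three Symmetric Weightings.** Fix $0<\rho\le\frac12$ and write $x(s)=\min\{s/\rho,1\}$. Define
$$f_1(s)^2=x(s),\qquad f_2(s)^2=\begin{cases}x(s)^3,&x(s)\le\frac34,\\ 1,&x(s)>\frac34,\end{cases}\qquad f_3(s)^2=\frac{\mathbf 1\{s>\frac12\}}{1-s}.$$
Let $S_j=R(f_j(\Sigma),f_j(\Sigma))$, with $S_3=0$ if $f_3(\Sigma)=0$.

**Proposition 3.** *For every spectrum, with $x_i=x(\sigma_i)$:*

- *(a)* $S_1\ge\frac12\rho^2\sum_ix_i^2$.
- *(b)* $\max\{S_1,S_2\}\ge I(\rho)\sum_ix_i^4$.
- *(c)* $S_3\ge\frac12\sum_{i:\sigma_i>1/2}\ln\frac1{2(1-\sigma_i)}$.

(Proof in Appendix C.)

With $\rho=\frac12$, choosing the best of these three fixed functions has the same worst case as optimizing over the whole spectral family.

## 4. How Far AW-CCA Can Be Improved

AW-CCA uses $(\Sigma,\mathrm{Id})$ for search and $(\mathrm{Id},\Sigma)$ for annotation, so it has exponent $R(\Sigma,\mathrm{Id})$ on both tasks. Let $\kappa_{\rm AW}(\rho)$ be the supremum of $C(\sigma)/R(\Sigma,\mathrm{Id})$ over all spectra bounded by $\rho$.

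**Theorem 2.** *In the model of Section 2:*

1. *For $0<\rho\le\frac12$,*
$$\kappa_{\rm AW}(\rho)\le1+\frac{\rho^4}{1-\rho^2-\rho^4}<\kappa_{\rm spec}(\rho).$$
2. *For $0<\rho<1$,*
$$\frac1{4\phi(\rho)}\le\kappa_{\rm AW}(\rho)\le\frac4{3\phi(\rho)}.$$
*In particular, $\kappa_{\rm AW}(\rho)=\Theta(\ln\frac1{1-\rho})$ as $\rho\to1$.*

(Proof in Appendix D.)

Together with Theorem 1, part 1 gives spectra on which AW-CCA beats every task-independent spectral embedding. Part 2 gives spectra on which a symmetric weighting beats AW-CCA by an arbitrarily large factor. Table 1 summarizes the comparison.

| Method | Task dependent | Loss if all $\sigma_i\le\frac12$ | Loss over all spectra |
|---|---|---|---|
| Best symmetric weighting | no | $1.1309\ldots$ | $2.1309\ldots$ |
| Best spectral embedding | no | $1.1309\ldots$ | $2.1309\ldots$ |
| AW-CCA [4] | yes | at most $12/11$ | unbounded |
| AW-CCA with residual whitening | yes | $1$ | $1$ |

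*Table 1. Worst-case ratio of the optimal exponent to the exponent of each method, in the Gaussian model.*

## 5. Relation to Previous Work

The question studied here comes from [4]. That paper motivates its weighting by a Gaussian model of the query with isotropic noise, and compares it with symmetric powers experimentally. Shigeto et al. [7] explain a related preference for mapping candidates into the query space through hubness.

The closest theoretical comparison that we know of is by Sun et al. [8]. They compute the exact approximation gap between shared and separate projections under inner-product scoring, and weigh it against estimation error. Their gap vanishes when the whitened cross-covariance is positive semidefinite, as it always is in canonical coordinates. Theorem 1 exhibits a gap that remains in this case, concerns the cosine, and is measured by recall. Neyshabur and Srebro [9] compare symmetric and asymmetric hashing for inner-product search. Adding coordinates to adjust norms without changing inner products, as in Proposition 1(2), is a familiar device in that literature. Liang et al. [10] give evidence that separating the modalities helps cosine retrieval.

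The role of mutual information is classical in biometric identification [5] and in Gaussian database alignment [6]. With Euclidean distance, Proposition 1(1) would be the usual maximum likelihood rule. Lemma 1 adapts the standard random-coding analysis of mismatched decoders [11, 12, 13] to the cosine, and we claim no novelty for its method. Our contribution is to optimize over all weightings and then find the worst spectrum. We are not aware of an earlier bound on this minimax ratio.

## 6. Conclusion

In the Gaussian model with cosine scoring, task-dependent weighting can multiply the exponent of the best symmetric weighting by any factor below $3-1/(4\ln\frac43)$, and by no larger factor. AW-CCA is close to optimal for weak correlations, and needs residual whitening to be optimal in general.

Our examples approach the constant by combining very strong and very weak correlations, so it should not be read as a prediction for any benchmark. We have also assumed that the canonical coordinates are known exactly. The value of $\kappa_{\rm sym}(\rho)$ for $\frac12<\rho<1$, and that of $\kappa_{\rm diag}$ within $[2.065,\,2.131]$, are not determined here.

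## References

[1] H. Hotelling. Relations between two sets of variates. *Biometrika*, 1936.

[2] B. Klein, G. Lev, G. Sadeh and L. Wolf. Associating neural word embeddings with deep image representations using Fisher vectors. *CVPR*, 2015.

[3] Y. Gong, L. Wang, M. Hodosh, J. Hockenmaier and S. Lazebnik. Improving image-sentence embeddings using large weakly annotated photo collections. *ECCV*, 2014.

[4] Y. Mroueh, E. Marcheret and V. Goel. Asymmetrically weighted CCA and hierarchical kernel sentence embedding for image & text retrieval. arXiv:1511.06267, 2015.

[5] F. Willems, T. Kalker, J. Goseling and J.-P. Linnartz. On the capacity of a biometrical identification system. *ISIT*, 2003.

[6] O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. arXiv:1903.01422, 2019.

[7] Y. Shigeto, I. Suzuki, K. Hara, M. Shimbo and Y. Matsumoto. Ridge regression, hubness, and zero-shot learning. *ECML PKDD*, 2015.

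[8] M. Sun, Y. Yuan, J. Huang and R. Han. When does dense retrieval need asymmetric geometry? A bias-variance theory of shared and dual projections. arXiv:2609.32488, 2026.

[9] B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

[10] C. Liang et al. Why closing the modality gap hurts cross-modal retrieval. arXiv:2612.33336, 2026.

[11] N. Merhav, G. Kaplan, A. Lapidoth and S. Shamai. On information rates for mismatched decoders. *IEEE Trans. Inf. Theory*, 1994.

[12] A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Inf. Theory*, 1996.

[13] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch and A. Martinez. Information-theoretic foundations of mismatched decoding. arXiv:2003.11694, 2020.

## Appendix A. Proofs for Section 2

### Proof of Lemma 1

**Failure.** Suppose that $\theta>0$, and fix $R>E(A,B)$. Take a feasible point of cost less than $R$. After slightly decreasing every $\beta_i$, inequality (2) is strict and the cost $K$ is still less than $R$.

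Let $P$ be the law of an independent image $X'$ and caption $Y$. Let $Q$ be the law under which $Y$ has the same marginal and
$$X'=\operatorname{diag}(\alpha)Y+\operatorname{diag}(\beta)Z,$$
with $Z$ an independent standard Gaussian matrix. Under $Q$, the law of large numbers gives
$$\text{score}\to\frac{\sum t_i\alpha_i}{(\sum q_ir_i^2)^{1/2}}>\theta,\qquad \frac1n\ln\frac{dQ}{dP}\to K.$$
So for a small $\eta\in(0,R-K)$, the event
$$G=\Big\{\text{score}>\theta+\eta,\quad \frac{dQ}{dP}\le e^{n(K+\eta)}\Big\}$$
has $Q(G)\to1$. With probability tending to one over $Y$, we have $Q(G\mid Y)\ge\frac12$, and hence $P(G\mid Y)\ge\frac12e^{-n(K+\eta)}$.

Given such a $Y$, the number of wrong items for which $G$ occurs is binomial with exponentially large mean. By Chebyshev's inequality it exceeds half its mean with probability tending to one. The score of the correct item tends to $\theta$, so search fails.

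If $\theta\le0$, apply the same argument to $X'=\delta A^\top BY+Z$. For every $\delta>0$ the limiting score is positive, and $K=\frac12\delta^2\|A^\top B\|^2$ can be made arbitrarily small.

**Success.** Now let $\theta>0$, and let $A^\top A$ and $A^\top B$ be diagonal. For a wrong item $X'$ with rows $X'_i$, define
$$\alpha_i=\frac{\langle X_i',Y_i\rangle}{\sqrt n\,\|Y_i\|},\qquad \beta_i=\Big(\frac{\|X'_i\|^2}{n}-\alpha_i^2\Big)^{1/2}.$$
These $2k$ variables are independent, with $\sqrt n\,\alpha_i\sim\mathcal N(0,1)$ and $n\beta_i^2\sim\chi^2_{n-1}$. By Stirling's formula, each pair has density
$$O(n)\,\beta^{-2}e^{-nD(\alpha,\beta)}=O(n)\,e^{1-\alpha^2-\beta^2}e^{-(n-2)D(\alpha,\beta)}.$$
Hence a set on which the cost is at least $K$ has probability $O(n^k)e^{-(n-2)K}$.

Put $y_i=\|Y_i\|/\sqrt n$. The score of $X'$ is
$$\frac{\sum t_i\alpha_iy_i}{(\sum q_ir_i^2)^{1/2}}\cdot\frac{\sqrt n}{\|BY\|}.$$
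Both $y_i$ and $\|BY\|/\sqrt n$ tend to $1$ in probability. Also $\sum|t_i\alpha_i|\le(\sum q_ir_i^2)^{1/2}$, because $t_i^2\le q_i(B^\top B)_{ii}$ and $\|B\|=1$. So the score differs from $\sum t_i\alpha_i/(\sum q_ir_i^2)^{1/2}$ by $o(1)$ in probability, uniformly in $X'$.

Fix $\eta>0$, and let $F_\eta$ be the set defined by (2) with $\theta-\eta$ in place of $\theta$. With probability tending to one, every wrong item that ties or beats the correct one has $(\alpha,\beta)\in F_\eta$. The sets $F_\eta$ are closed in $(\mathbb R\times(0,\infty))^k$, and the cost has compact sublevel sets there. Its infimum on $F_\eta$ therefore tends to $E(A,B)$ as $\eta\downarrow0$. A union bound gives success at every rate below $E(A,B)$. ∎

### Proof of Lemma 2

Here $\theta>0$, the vector $t$ is a positive multiple of $w$, and $q_i=w_ic_i/\sum_jw_jc_j$. So (2) is the first inequality of (3). The second is Cauchy–Schwarz.

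By (3), the cost of a feasible point is at least $\sum_iG_i(\alpha_i,\beta_i)$, where
$$G_i(\alpha,\beta)=D(\alpha,\beta)-w_i(\alpha-c_ir).$$
The function $G_i-\frac12(\alpha^2+\beta^2)$ is convex on the half-plane $\beta>0$. Therefore $\inf G_i\ge G_i(z)-\frac12\|\nabla G_i(z)\|^2$ for every $z$ in that half-plane.

Take $z=(u_i,v_i)$ with $v_i=\sqrt{1-u_i^2}$. Then $G_i(z)=I(u_i)+w_i(c_i-u_i)$. In the orthonormal basis $(u_i,v_i)$, $(v_i,-u_i)$, the gradient has components
$$w_i(c_i-u_i)\qquad\text{and}\qquad v_i\big(I'(u_i)-w_i\big).$$
Summing over $i$, and using $\sum w_ic_i=\sum w_i\sigma_i$ and Lemma 1, gives (4). ∎

### Proof of Proposition 1

Let $w_i=I'(\sigma_i)$. In part 1 we have $A^\top B=\operatorname{diag}(w_i)$ and $A^\top A=\operatorname{diag}(w_i\sigma_i)$. Inequality (4) with $c_i=u_i=\sigma_i$ gives $R(A,B)\ge C(\sigma)$. Equality follows because the point with $\alpha_i=\sigma_i$ and $r_i=1$ is feasible and costs $C(\sigma)$.

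For part 2, let $\lambda=1/\min_i\sigma_i$ and
$$P_\pm=\operatorname{diag}\Big(\sqrt{w_i(\lambda\sigma_i\pm1)/2}\Big),\qquad A=\begin{pmatrix}P_+\\P_-\end{pmatrix},\qquad B=\begin{pmatrix}P_+\\-P_-\end{pmatrix}.$$
Then $A^\top B=\operatorname{diag}(w_i)$ and $A^\top A=B^\top B=\lambda\operatorname{diag}(w_i\sigma_i)$. The same argument now applies to both tasks. ∎

## Appendix B. Proof of Proposition 2

Let $h<\min\{\rho,1-\rho\}$, so that $h<\frac12$. Take a diagonal embedding with $\|A\|=\|B\|=1$. By Lemma 1 we may assume $\theta>0$. It suffices to find, for one of the two tasks, a feasible point of cost at most $(1+\varepsilon)L$.

**Reductions.** Let $a_i$ and $b_i$ be the norms of the $i$th columns of $A$ and $B$. Then $\sum a_i^2=\sum b_i^2=1$ and $q_i=a_i^2$. The two columns are parallel, so $t_i=\pm a_ib_i$.

We may assume $t_i=a_ib_i$. Indeed, this replacement can only increase $\theta$. A point that is feasible after the replacement gives a point of equal cost that is feasible before it, by changing the signs of some $\alpha_i$.

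Let $T_0,T_1,T_2$ be the sums of $a_ib_i$ over the strong, medium and weak coordinates. The strong coordinate has index $0$. For the two-level spectrum, put $a_0=b_0=0$ and omit the strong terms below. Thus
$$\theta=sT_0+\rho T_1+\tau T_2,\qquad T_0+T_1+T_2\le1.$$
Switching tasks exchanges $a$ and $b$, and leaves these quantities unchanged.

Since $\sqrt z\le(1+z)/2$, a point is feasible whenever
$$\Gamma:=\sum_ia_ib_i(\alpha_i-\sigma_i)-\frac\theta2\sum_ia_i^2(r_i^2-1)\ \ge\ 0.$$
We specify each coordinate by $(\alpha,\beta)$ or by $(\alpha,r)$, and compute its cost from (1).

**Case 1: $\theta\ge1-h^2$.** On the two-level spectrum $\theta\le\rho<1-h$. So we are on the three-level spectrum, and $\rho=\frac12$. Choose the task for which $a_0\le b_0$. Cauchy–Schwarz gives $T_1+T_2\le1-a_0^2$. Take

- $\alpha=s$ and $r=1$ on the strong coordinate;
- $\alpha=h^2$ and $r=h$ on the medium coordinates;
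- $\alpha=0$ and $r=h$ on the weak coordinates.

Since $\tau\le\frac12-h^2$,
$$\begin{aligned}\Gamma&=-(\tfrac12-h^2)T_1-\tau T_2+\tfrac\theta2(1-h^2)(1-a_0^2)\\ &\ge(1-a_0^2)\Big[\tfrac12(1-h^2)^2-(\tfrac12-h^2)\Big]\ \ge\ 0.\end{aligned}$$
Condition (2) is homogeneous, so the point remains feasible after multiplication by $1/h$. The rescaled point costs
$$J(1/h)+L+k_1I(h). \tag{5}$$

**Case 2: $\theta<1-h^2$ and $\tau T_2\le h^6(T_0+T_1)$.** Again choose the task for which $a_0\le b_0$, so that $a_0^2\le T_0$. Take

- $\alpha=s+h^2$ and $\beta=h^2$ on the strong coordinate;
- $\alpha=\rho+h$ and $r=1$ on the medium coordinates;
- $\alpha=0$ and $r=1$ on the weak coordinates.

The strong coordinate has $r^2-1\le2h^2(1+h^2)$. Its contribution to $\Gamma$ is therefore at least
$$h^2T_0\big(1-\theta(1+h^2)\big)\ge h^6T_0.$$
Hence $\Gamma\ge h^6T_0+hT_1-\tau T_2\ge0$. The cost is
$$D(s+h^2,h^2)+k_1I(\rho+h). \tag{6}$$

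**Case 3: $\tau T_2>h^6(T_0+T_1)$.** In this case
$$T_1\le h^{-6}\tau=h^8,\qquad \theta\le2h^{-6}\tau T_2.$$
Let $M$ be the set of medium coordinates with $a_i\le b_i$. One of the two tasks has $|M|\ge k_1/2$. For a spectral embedding, the restrictions of $a$ and $b$ to the medium coordinates are multiples of one nonnegative vector, so one task has $|M|=k_1$. Choose such a task. In both versions of the proposition we then have $(1-\phi(\rho))|M|\ge ck_1$. Take

- $\alpha=s$ and $\beta=h^4$ on the strong coordinate;
- $\alpha=\rho$ on the medium coordinates, with $\beta=1$ on $M$ and $r=1$ on the others;
- $\alpha=(1+h)\tau$ and $r=1$ on the weak coordinates.

Since $\sum_{i\in M}a_i^2\le T_1\le h^8$,
$$\Gamma\ge h\tau T_2-\tfrac\theta2(h^8+\rho^2T_1)\ge h\tau T_2-\theta h^8\ge(h-2h^2)\tau T_2\ge0.$$
A coordinate in $M$ costs $\rho^2/2=\phi(\rho)I(\rho)$, and any other medium coordinate costs $I(\rho)$. The total cost is therefore at most
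$$D(s,h^4)+(1-c)L+k_2I\big((1+h)\tau\big). \tag{7}$$

**Conclusion.** The first terms of (5), (6) and (7) are bounded by a constant $K_h$ that depends only on $h$. So, uniformly over the embeddings, the cost is at most
$$K_h+L\max\Big\{1+\frac{I(h)}{I(\rho)},\ \ \frac{I(\rho+h)}{I(\rho)},\ \ 1-c+c\,\frac{I((1+h)h^{14})}{I(h^{14})}\Big\}.$$
The maximum tends to $1$ as $h\to0$. Choose $h$ so that it is at most $1+\varepsilon/2$, and then take $L\ge2K_h/\varepsilon$. ∎

## Appendix C. Proof of Proposition 3

For a symmetric weighting, Lemma 2 applies with $w$ any positive multiple of $(f(\sigma_i)^2)_i$ and
$$c_i=\theta=\frac{\sum_jw_j\sigma_j}{\sum_jw_j}.$$
For fixed weights, lowering the correlations lowers $\theta$ and enlarges the feasible set, so it cannot increase the exponent. The functions $f_1$ and $f_2$ are constant on $[\rho,1)$. In (a) and (b) we may therefore replace $\sigma_i$ by $\min\{\sigma_i,\rho\}=\rho x_i$.

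**Proof of (a).** Take $w_i=\sigma_i$ and put $v=\sqrt{1-\theta^2}$. Substituting $r_i\ge\theta\alpha_i+v\beta_i$ into (3) and dividing by $v$ gives $\sum\sigma_i(v\alpha_i-\theta\beta_i)\ge0$. Equivalently,
$$\sum_i\sigma_i\big(v\alpha_i+\theta(1-\beta_i)\big)\ge\theta\sum_i\sigma_i=\sum_i\sigma_i^2.$$
By Cauchy–Schwarz, $\sum(\alpha_i^2+(1-\beta_i)^2)\ge\sum\sigma_i^2$. Finally, $-\ln\beta\ge1-\beta$ gives $D(\alpha,\beta)\ge\frac12(\alpha^2+(1-\beta)^2)$. Every feasible point thus costs at least $\frac12\sum\sigma_i^2$.

**Proof of (b).** Let $H=\{i:x_i>\frac34\}$, $m=|H|$ and $M_p=\sum_ix_i^p$.

Suppose first that $M_2\ge\frac32m$. Then
$$M_4\le\tfrac9{16}M_2+\tfrac7{16}m\le\tfrac{41}{48}M_2\le\phi(\rho)M_2,$$
because $\frac{41}{48}<\phi(\frac12)\le\phi(\rho)$. Part (a) gives $S_1\ge\phi(\rho)I(\rho)M_2\ge I(\rho)M_4$.

Suppose now that $M_2<\frac32m$. Put $\omega=\rho I'(\rho)=\rho^2/(1-\rho^2)\le\frac13$. From $I(\rho)=\frac12\ln(1+\omega)$ and $I'(\rho)^2=\omega(1+\omega)$ we get
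$$\tfrac5{12}\omega\le I(\rho)\le\tfrac12\omega,\qquad I'(\rho)^2\le\tfrac43\omega. \tag{8}$$
Apply (4) with $w_i=I'(\rho)f_2(\sigma_i)^2$, taking $u_i=\rho$ on $H$ and $u_i=0$ elsewhere. Since $\theta\le\frac12$, we have $\frac12I'(\rho)^2(1+\theta^2)\le\frac56\omega$. Therefore
$$S_2\ge\sum_{i\in H}\big[I(\rho)-\omega(1-x_i)\big]+\omega\sum_{i\notin H}\big[x_i^4-\tfrac56x_i^6\big]-\frac m2I'(\rho)^2(\rho-\theta)^2. \tag{9}$$

To bound the last term, let
$$e_1=\sum_{i\in H}(1-x_i),\qquad e_2=\sum_{i\notin H}x_i^3(1-x_i).$$
The definition of $\theta$ gives $0\le\rho-\theta\le\rho(e_1+e_2)/m$. We have $e_1\le m/4$. Cauchy–Schwarz gives $e_2^2\le M_2\sum_{i\notin H}x_i^4(1-x_i)^2$. Hence
$$\frac m2I'(\rho)^2(\rho-\theta)^2\le\frac{\omega^2}m(e_1^2+e_2^2)\le\frac\omega{12}e_1+\frac\omega2\sum_{i\notin H}x_i^4(1-x_i)^2.$$
Substituting into (9),
$$S_2\ge\sum_{i\in H}\big[I(\rho)-\tfrac{13}{12}\omega(1-x_i)\big]+\omega\sum_{i\notin H}x_i^4\big[\tfrac12+x_i-\tfrac43x_i^2\big].$$

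We check that the $i$th term is at least $I(\rho)x_i^4$. For $i\notin H$, the bracket is at least $\frac12$ because $x_i\le\frac34$, and (8) applies. For $i\in H$, we have $1+x_i+x_i^2+x_i^3\ge\frac{175}{64}>\frac{13}5$. So by (8),
$$\tfrac{13}{12}\omega(1-x_i)\le\tfrac{13}5I(\rho)(1-x_i)\le I(\rho)(1-x_i^4).$$
Thus $S_2\ge I(\rho)M_4$.

**Proof of (c).** Restrict all sums to the $m$ indices with $\sigma_i>\frac12$, and assume $m\ge1$. Let $w_i=1/(1-\sigma_i)$. For a feasible point, put $\gamma_i=\alpha_i/r_i$. The first inequality of (3) and Cauchy–Schwarz give $\sum w_i\gamma_i^2\ge\theta^2\sum w_i$. Hence
$$\sum_iw_i(1-\gamma_i^2)\le2(1-\theta)\sum_iw_i=2\sum_iw_i(1-\sigma_i)=2m.$$
The inequality of arithmetic and geometric means gives $\prod w_i(1-\gamma_i^2)\le2^m$. By (1), the cost is at least
$$\sum_iI(\gamma_i)\ge\frac12\sum_i\ln\frac{w_i}2.\qquad∎$$

## Appendix D. Proofs of Theorems 1 and 2

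### Proof of Theorem 1

The families are nested, so $\kappa_{\rm sym}(\rho)\ge\kappa_{\rm spec}(\rho)\ge\kappa_{\rm diag}(\rho)$.

**Lower bounds.** In Proposition 2, let $L\to\infty$ and then $\varepsilon\to0$. The two-level spectrum gives $\kappa_{\rm spec}(\rho)\ge1+c=2-\phi(\rho)$. The three-level spectrum gives the bound $2+c$. This equals $3-\phi(\frac12)$ for the spectral family and $\frac12(5-\phi(\frac12))$ for the diagonal family.

**Upper bounds.** Fix $\rho\le\frac12$ and let $S=\max\{S_1,S_2,S_3\}$, so that $S\le R_{\rm sym}(\sigma)$. The power series of $I(s)-s^2/2$ has nonnegative coefficients and starts at $s^4$. So for $x\in[0,1]$,
$$I(\rho x)\le\tfrac12\rho^2x^2+(1-\phi(\rho))I(\rho)x^4.$$
Parts (a) and (b) of Proposition 3 now give
$$\sum_iI(\min\{\sigma_i,\rho\})\le(2-\phi(\rho))S. \tag{10}$$
This proves $\kappa_{\rm sym}(\rho)\le2-\phi(\rho)$.

For an arbitrary spectrum, take $\rho=\frac12$. If $s>\frac12$, then
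$$I(s)=\tfrac12\ln\frac2{1+s}+\tfrac12\ln\frac1{2(1-s)}\le I(\tfrac12)+\tfrac12\ln\frac1{2(1-s)}.$$
Adding (10) and Proposition 3(c) yields $C(\sigma)\le(3-\phi(\frac12))S$. ∎

### Proof of Theorem 2

Lemma 2 applies to $(\Sigma,\mathrm{Id})$ with $w_i=c_i=\sigma_i$.

**Part 1.** Take $u_i=\sigma_i$ in (4). Since $\sigma_i^2/2\le I(\sigma_i)$,
$$R(\Sigma,\mathrm{Id})\ge\sum_i\Big[I(\sigma_i)-\frac{\sigma_i^6}{2(1-\sigma_i^2)}\Big]\ge\Big(1-\frac{\rho^4}{1-\rho^2}\Big)C(\sigma).$$
This gives the first inequality. For $\rho\le\frac12$ we have $\rho^4/(1-\rho^2-\rho^4)\le\frac4{11}\rho^2$.

The number $\phi(\rho)$ is the logarithmic mean of $1$ and $1-\rho^2$, so it is at most their arithmetic mean. By Theorem 1, $\kappa_{\rm spec}(\rho)=2-\phi(\rho)\ge1+\frac12\rho^2$. This gives the strict inequality.

**Part 2.** Take $u_i=\sigma_i/2$ in (4). Then $I(u_i)\ge\sigma_i^2/8$ and $|\sigma_i-I'(u_i)|\le\sigma_i/2$. Hence
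$$R(\Sigma,\mathrm{Id})\ge\sum_i\Big[\frac{\sigma_i^2}2-\frac{\sigma_i^4}8\Big]\ge\frac38\sum_i\sigma_i^2\ge\frac34\phi(\rho)\,C(\sigma),$$
which is the upper bound on $\kappa_{\rm AW}(\rho)$.

For the lower bound, take one correlation $\rho$ and $m>4$ correlations $\rho/\sqrt m$. Set all $r_i=1$, with $\alpha=0$ on the first coordinate and $\alpha=2\rho/\sqrt m$ on the others. Then $\sum\sigma_i\alpha_i=2\rho^2=\sum\sigma_i^2$, so the point is feasible. Its cost $mI(2\rho/\sqrt m)$ tends to $2\rho^2$ as $m\to\infty$, while $C(\sigma)\ge I(\rho)$. Therefore
$$\kappa_{\rm AW}(\rho)\ge\frac{I(\rho)}{2\rho^2}=\frac1{4\phi(\rho)}.\qquad∎$$
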